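\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\vcd}{\mathrm{VCD}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Labeled Sample Compression Can Require More Than\\ VC Dimension Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the relation between the VC dimension of a concept class and the size of its sample compression schemes. Such a scheme keeps a few labeled examples of a sample, and from them produces a hypothesis, not necessarily in the class, that fits the whole sample.

The sample compression conjecture, in the sharp form posed by \citet{W2003}, says that $d$ examples suffice for every class of VC dimension $d$. No class was known to need more. We disprove this conjecture. There is a constant $\varepsilon>0$ such that, for every large $d$, some finite class of VC dimension $d$ has no labeled compression scheme of size $(1+\varepsilon)d$, even with $\varepsilon d$ bits of side information. The weaker conjecture that $O(d)$ examples suffice is not settled here, and we discuss what keeps our method from reaching it.
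\end{abstract}

\section{Introduction}

How much data does it take to pin down a concept? When examples arrive at random, the answer is governed by the VC dimension (VCD) of the concept class \citep{BEHW1989}. A long line of work asks whether the same parameter gives the answer when the examples are picked by someone who wants the learner to succeed.

In teaching, the helper may pick examples from the entire domain. \citet{SZ2015} asked how the recursive teaching dimension of a finite class compares with its VC dimension $d$, and \citet{HWLW2017} bounded it by $O(d^2)$. A principal motive for that work was an older model, to which recursive teaching is closely related \citep{DFSZ2014}. In \emph{sample compression} \citep{LW1986}, the helper is handed a sample labeled by a concept in the class and must pick from that sample. The learner sees only the chosen examples and must return a hypothesis that is correct on all of the sample.

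Many classes can be compressed to exactly $d$ labeled examples. This is so for maximum classes \citep{FW1995}, for classes of VC dimension one \citep{BL1998}, for extremal classes \citep{MW2016}, and for complexes of oriented matroids \citep{CKP2024}. The \emph{sample compression conjecture} goes back to \citet{LW1986} and \citet{FW1995}. In the sharp form posed by \citet{W2003}, which is also the form stated by \citet{HWLW2017}, it says that $d$ examples suffice for every class. A weaker form asks only for $O(d)$ examples.

On the side of upper bounds, \citet{MY2016} obtained size $2^{O(d)}$. Recently \citet{CGJ2026} improved this to $O(d^2\log^2 d)$, and \citet{C2026} obtained proper schemes of size $2^{O(d)}$. The known lower bounds above $d$ concern modified models. \citet{PT2020} showed that size $d$ is not always possible if the labels of the chosen examples are withheld. Compression can also fail altogether for partial concept classes \citep{AHHM2021} and for infinite label sets \citep{P2024}. For the original model, as \citet{CGJ2026} point out, no class was known to require more than $d$ examples.

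In this paper we show that the sharp conjecture is false, and that it fails by a constant factor: there are finite classes of VC dimension $d$ that require more than $(1+\varepsilon)d$ labeled examples. Nothing is assumed about the scheme. It may be improper, it need not be stable, and it may use $\varepsilon d$ extra bits. In particular, no general bound of the form $d+o(d)$ holds. The constant $\varepsilon$ that we obtain is extremely small, and we have not tried to optimize it.

Section~\ref{sec:prelim} gives the definitions and the standard facts we use. Section~\ref{sec:main} states and proves the result. Section~\ref{sec:discussion} discusses its limits.

\section{Preliminaries}
\label{sec:prelim}

A concept class on a finite domain $X$ is a set $\calC\subseteq\{0,1\}^X$. It shatters $A\subseteq X$ if every labeling of $A$ is the restriction of a concept, and $\vcd(\calC)$ is the largest size of a shattered set. The class $\calC^n$ lives on $n$ disjoint copies of $X$ and uses an arbitrary concept of $\calC$ on each copy. Its VC dimension is $n\cdot\vcd(\calC)$. A \emph{sample} is a set of labeled points that agrees with some concept.

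\begin{definition}[Sample Compression Scheme \citep{LW1986}]
A $(k,b)$-scheme for $\calC$ is a map $\rho$ that takes a set of labeled points and a bit string to a function $X\to\{0,1\}$, with the following property. For every sample $S$ there are a subset $T\subseteq S$ with $|T|\le k$ and a string $\sigma$ of at most $b$ bits such that $\rho(T,\sigma)$ agrees with $S$.
\end{definition}

The sharp conjecture says that every class has a $(\vcd(\calC),0)$-scheme. We use two classical theorems.

\begin{theorem}[Sauer--Shelah Lemma \citep{Sa1972,Sh1972}]
A class of VC dimension at most $d$ has at most $(|A|+1)^d$ restrictions to a set $A$.
\end{theorem}

\begin{theorem}[Product Ramsey Theorem, see \citealp{GRS1990}]
\label{thm:ramsey}
For every finite set $K$ and every finite set of colors, the following holds for all large finite sets $Q$. If the tuples $(A_c)_{c\in K}$ of $3$-element subsets of $Q$ are colored, then there are $4$-element sets $B_c\subseteq Q$ such that all tuples with $A_c\subseteq B_c$ for every $c$ have the same color.
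\end{theorem}

We also use the Chernoff bounds for a binomial variable $Z$, namely $\Pr[Z\le \E Z/2]\le e^{-\E Z/8}$, and $\Pr[Z\ge 2M]\le e^{-M/3}$ for $M\ge\E Z$.

Throughout, $t$ is a fixed and sufficiently large even integer, and
\[
m=\lceil t^{2.1}\rceil,\qquad \theta=\exp(-t^{1.02}).
\]
Note that $\theta^{t+1}\ge 2^{-m/2}$. Most of the proof concerns random samples of size $m$, which we describe as follows.

\begin{definition}[System]
A system consists of a finite set $X$ partitioned into $X_1,\dots,X_m$, a graph on $X$ with no edge inside a part, a class $\calH\subseteq\{0,1\}^X$, and a random sample $(x_1,z_1),\dots,(x_m,z_m)$ of $\calH$ such that $x_i\in X_i$ and $\{x_1,\dots,x_m\}$ is always a clique. A \emph{block} is a value of $\{x_1,\dots,x_m\}$ that has positive probability.
\end{definition}

For $I\subseteq[m]$ write $x_I=(x_i)_{i\in I}$ and $z_I=(z_i)_{i\in I}$.

\begin{definition}[Guessing Probabilities]
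For a system and $I\subseteq[m]$, let $\gamma(I)$ be the largest probability with which a hypothesis $f\colon X\to\{0,1\}$, chosen as a function of $(x_I,z_I)$, satisfies $f(x_p)=z_p$ for all $p\notin I$. Let $\delta$ be the largest probability with which a function of $(x_I,z_I,x_p)$ equals $x_{p'}$, over all $|I|\le t$ and distinct $p,p'\notin I$.
\end{definition}

Randomized guesses do no better than deterministic ones, and $\gamma(I)$ is nondecreasing in $I$.

\section{Main Results}
\label{sec:main}

This section is devoted to the following theorem.

\begin{theorem}
\label{thm:main}
There is $\varepsilon>0$ such that, for every sufficiently large $d$, there is a finite class $\calC$ with $\vcd(\calC)=d$ that has no $((1+\varepsilon)d,\varepsilon d)$-scheme.
\end{theorem}

Here is an informal outline of the proof, which has three steps.

The first step is a \emph{local} counterexample. We build a system whose class has VC dimension at most $t$ on each block, although $t$ examples are of almost no help in guessing the other labels. A sample is a random matrix whose columns are the points and whose rows are the concepts, and the target is one planted row. Someone who holds $t$ columns and is asked about one more cannot find that row, because it is lost among many rows that agree with it on the $t$ columns and are random on the new one. The VC dimension of the whole class is far larger than $t$, since columns from different matrices can be shattered.

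The second step makes this defect visible on pairs. We attach algebraic tags to the points so that every shattered set of size $t+1$ contains two points that never occur in a sample together. The tags do not help in guessing.

The third step turns the local bound into a global one. We add $r$ independent registers. Each raises the VC dimension by one and costs every compression scheme one example. Two points that never occur together, if both are positive, determine so many registers that a shattered set loses more than it gains by containing them. The resulting class has VC dimension at most $r+t$ and needs more than $r+t$ examples. A product of copies turns this gap into a constant factor.

\medskip
We begin the formal proof by describing the possible rows of the matrix. Put
\[
\varphi=t^{-0.6},\qquad \beta=t^{-0.95},\qquad w=\lfloor t/100\rfloor,\qquad \alpha=\varphi+(1-\varphi)\frac{1+\beta}{2}.
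\]
A \emph{piece} has a center $a\in\{0,1\}^m$ and a set $F\subseteq[m]$ of free coordinates. Its vectors are obtained from $a$ by flipping at most $w$ free coordinates. Arrange $[m]$ on a circle. The number of \emph{changes} of a pattern on a subset of $[m]$ is the number of cyclically consecutive pairs of that subset on which it differs.

Choose $z\in\{0,1\}^m$ uniformly. In a \emph{random piece}, each coordinate is free with probability $\varphi$ and each $a_i$ equals $z_i$ with probability $(1+\beta)/2$, all independently. We take pieces on four levels.
\begin{itemize}
\item Level 0 has every piece with one free coordinate both of whose vectors have at most $t-2$ changes.
\item Level 1 has $n_1=\lceil t^{0.85}\alpha^{-t}\rceil$ random pieces, and level 2 has $n_2=\lceil t^{1.05}\alpha^{-t}\rceil$ random pieces. They are independent given $z$.
\item Level 3 has one piece, with center $z$ and no free coordinate.
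\end{itemize}
Let $\calD$ be the set of all vectors of all pieces. Since $\alpha\ge1/2$, we have $n_1+n_2\le3^t$, and there are at most $4^m$ pieces in all.

A piece is \emph{compatible} with a pattern $\tau\in\{0,1\}^I$ if its center agrees with $\tau$ on the coordinates of $I$ that are not free. For a random piece, coordinate $i$ passes this test with probability $\alpha$ if $\tau_i=z_i$. Otherwise it passes with probability $\alpha-(1-\varphi)\beta$, which lies between $1/3$ and $\alpha(1-\beta)$. So if $\tau$ is at Hamming distance $j$ from $z_I$, then given $z$,
\begin{equation}
\label{eq:compatible}
\Pr[\text{a random piece is compatible with }\tau]\le\alpha^{|I|}(1-\beta)^j,
\end{equation}
with equality for $j=0$.

\begin{lemma}
\label{lem:local}
With probability at least $1/2$, we have $\vcd(\calD)\le t$.
\end{lemma}

\begin{proof}
Fix $z$ and a set $Y\subseteq[m]$ of size $t+1$. As $t+1$ is odd, exactly $2t+2$ patterns on $Y$ have more than $t-2$ changes, namely those with a single pair of equal neighbors. Call them \emph{holes}. No vector of level 0 restricts to a hole. Starting from $0101\cdots0$ and flipping the coordinates one at a time in cyclic order, twice around, lists the holes as $\tau_k$, $k\in\mathbb Z_{2t+2}$. The Hamming distance of two holes is the cyclic distance of their indices.

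The holes within distance $t^{0.99}$ of $z_Y$ are within distance $2t^{0.99}$ of each other. So, after shifting indices, the holes $\tau_1,\dots,\tau_L$ with $L=\lceil1.9t\rceil$ all have distance more than $t^{0.99}$ from $z_Y$. If $\calD$ shatters $Y$, each of them is realized by a random piece.

Two vectors of a piece are at distance at most $2w\le t/50$. Hence if a piece realizes $\tau_k$ and $\tau_{k'}$ with $1\le k\le k'\le L$, these holes differ in exactly $k'-k$ coordinates, and all of those are free. By \eqref{eq:compatible}, the expected number of random pieces that realize both is at most
\[
(n_1+n_2)\,\alpha^{t}(1-\beta)^{t^{0.99}}(3\varphi)^{k'-k}\le 3t^{1.05}e^{-t^{0.04}}(3\varphi)^{k'-k}\le(3\varphi)^{k'-k+1}.
\]

Suppose $Y$ is shattered. Take a piece realizing $\tau_1$, let $k'\le L$ be the last index it realizes, and repeat from $k'+1$. This partitions $[L]$ into intervals and gives \emph{distinct} pieces, one realizing both ends of each interval. There are fewer than $2^L$ partitions, and distinct pieces are independent. So $Y$ is shattered with probability at most $(6\varphi)^L\le6^{2t}t^{-1.14t}$. The number of sets $Y$ is at most $(3t^{1.1})^{t+1}$, and a union bound finishes the proof.
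\end{proof}

Next we bound the number of pieces that can be seen from a few coordinates. Fix $I\subseteq[m]$ and $p\notin I$. A piece \emph{meets} $\tau\in\{0,1\}^I$ if one of its vectors restricts to $\tau$. It \emph{shields} $\tau$ if it is compatible with $\tau$, its center differs from $\tau$ in at most $w-1$ places, and $p$ is free. A piece is \emph{masked} if every pattern it meets is shielded by a piece of a lower level. Call $p$ \emph{good} if the piece $z$ is masked and at most $7t^{1.85}$ random pieces are unmasked.

Let $\omega$ denote the data on $I$, that is, $z_I$ together with the restrictions to $I$ of all centers and free sets. The notions just defined depend only on $\omega$ and on which pieces have $p$ free.

\begin{lemma}
\label{lem:good}
If $|I|=t-2$, then every $p\notin I$ is good. If $|I|=t$, then with probability at least $1-\exp(-t^{1.04})$ over $\omega$, we have $\Pr[p\text{ is good}\mid\omega]\ge1/2$ for every $p\notin I$.
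\end{lemma}

\begin{proof}
Suppose both extensions of $\tau$ to $I\cup\{p\}$ have at most $t-2$ changes. Give each remaining coordinate the value of the preceding element of $I$, except that the coordinates between $p$ and the next element of $I$ get the value of that next element. For either value at $p$ this creates no new change, so level 0 shields $\tau$. If $|I|=t-2$, this applies to every $\tau$, because the number of changes is even. Then all pieces above level 0 are masked.

Now let $|I|=t$ and fix $z_I$. The set $\calE_p$ of patterns not shielded by level 0 consists of restrictions of holes on $I\cup\{p\}$, so $|\calE_p|\le2t+2$. A piece is compatible with a set $U$ of patterns if it is compatible with some member of $U$. Let $\mu(U)$ be the probability of this for a random piece, and call $U$ \emph{large} if $n_1\mu(U)\ge t^{1.62}$. Call a piece \emph{wide} if it has at least $w$ free coordinates in $I$. We require the following of $\omega$, for all $p\notin I$ and all $U\subseteq\calE_p$.
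\begin{enumerate}
\item[(a)] At most $6t^{1.85}$ pieces of level 1 are compatible with $\calE_p$.
\item[(b)] If $U$ is large, at least $t^{1.62}/2$ pieces of level 1 are compatible with $U$.
\item[(c)] If $U$ is not large, at most $t^{1.85}$ pieces of level 2 are compatible with $U$.
\item[(d)] At least $t^{1.05}/2$ pieces of level 2 are compatible with $z_I$.
\item[(e)] At most $t^{1.05}/4$ random pieces are wide.
\end{enumerate}
The five counts are binomial. Their means are, in order, at most $3t^{1.85}$, at least $t^{1.62}$, at most $2t^{1.82}$, at least $t^{1.05}$, and at most $3^t2^t\varphi^w\le1$. By the Chernoff bounds each requirement fails with probability at most $\exp(-t^{1.05}/24)$. There are at most $5m2^{2t+2}$ requirements, so all hold with probability at least $1-\exp(-t^{1.04})$.

Fix such an $\omega$ and a coordinate $p$. A piece that is compatible with $\tau$ and not wide shields $\tau$ as soon as it has $p$ free. By (d) and (e), the piece $z$ is unmasked with probability at most $\exp(-\varphi t^{1.05}/4)\le1/4$.

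Let $U_p\subseteq\calE_p$ be the set of patterns shielded by neither level 0 nor level 1. By (b) and (e), a given large $U$ equals $U_p$ with probability at most $\exp(-\varphi t^{1.62}/4)$. So $U_p$ is large with probability at most $2^{2t+2}\exp(-t^{1.02}/4)\le1/4$. An unmasked piece of level 1 is compatible with $\calE_p$, and an unmasked piece of level 2 is compatible with $U_p$. If $U_p$ is not large, then (a) and (c) bound their total number by $7t^{1.85}$.
\end{proof}

We can now complete the first step. The lower levels receive many more rows, so that their free coordinates drown out the masked pieces.

\begin{lemma}
\label{lem:system}
There is a system with $|\calH|\le2^{72m}$ and $\delta\le2^{-10m}$, in which no block contains a shattered set of size $t+1$, and $\gamma(I)\le\frac12\theta^{t+1-|I|}$ whenever $|I|\le t$.
\end{lemma}

\begin{proof}
Put $W_3=1$ and $W_{\ell-1}=2^{10m}W_\ell^2$, so that $W_0=2^{70m}$. Each piece of level $\ell$ contributes $W_\ell$ independent rows. Each of them is obtained from the center by flipping a uniformly random set of at most $w$ free coordinates. Put all rows in a uniformly random order. This gives an $N\times m$ matrix, where $N\le2^{72m}$ is a fixed number. Let $v_1,\dots,v_m$ be its columns.

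Let $X_i=\{i\}\times\{0,1\}^N$, and join all pairs of points from different parts. Let $\calH$ consist of the concepts $h_k$, $k\in[N]$, where $h_k(i,v)$ is the $k$th entry of $v$. The random sample has points $x_i=(i,v_i)$ and labels $z_i$. It is a sample of $\calH$ because $z$ is a row. The restrictions of $\calH$ to it lie in $\calD$. We will condition on $\vcd(\calD)\le t$ at the end, and until then we work without conditioning.

For each $p'$, some piece of level 0 has free set $\{p'\}$. Its $W_0$ entries in $v_{p'}$ are uniform and independent of everything else. Hence $\delta\le2^{-W_0}$.

Fix $I$ of size $t-2$ or $t$, and a hypothesis $f$ that depends on $(x_I,z_I)$. For $p\notin I$, let $v_p^\circ$ be $v_p$ with zeros in the rows of all pieces that are masked for $p$. We claim that
\begin{equation}
\label{eq:mask}
\Pr[f(p,v_p)=z_p\text{ for all }p\notin I]\le\Pr[f(p,v_p^\circ)=z_p\text{ for all }p\notin I]+2^{-m}.
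\end{equation}

Condition on $z$ and the pieces, and set the entries to zero one at a time, with the rows indexed as they were before shuffling. Consider the step that treats column $p$ and a row $c$ of a masked piece of level $\ell$. Let $\tau$ be the pattern of $c$ on $I$, and let $P$ be the first piece of the lowest level that shields $\tau$. Then $P$ has level less than $\ell$ and is not masked. Let $E$ be the set of rows of $P$ that have pattern $\tau$ on $I$ and flip at most $w-1$ coordinates other than $p$. Each row of $P$ belongs to $E$ independently with probability at least $2^{-m}$, and therefore
\[
\E\,\frac1{|E|+1}\le\frac{2^m}{W_{\ell-1}}.
\]

Reveal everything except the entries of column $p$ in the rows of $E$. These are independent uniform bits, and the events for the other columns are already decided. The step changes the conditional probability of success by at most $|\Delta|$. Here $\Delta$ is the change in the mean of $f(p,\cdot)$ over these bits when the entry of $c$ goes from $0$ to $1$.

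Now forget how the rows of $E\cup\{c\}$ are arranged within the set $J$ of positions they occupy. They all agree on $I$, so $x_I$ and $f$ are still known. With the entries outside $J$ fixed, $f(p,\cdot)$ is a known function $\{0,1\}^J\to\{0,1\}$. Up to sign, $\Delta$ is twice its degree-one Fourier coefficient at the position of $c$, and this position is uniform in $J$. The squares of these coefficients sum to at most $1/4$. Thus $\E\Delta^2\le\E(1/|J|)\le2^m/W_{\ell-1}$. All the steps together contribute at most
\[
m\sum_{\ell=1}^34^mW_\ell\sqrt{2^m/W_{\ell-1}}=3m2^{-5m/2}\le2^{-m},
\]
which proves \eqref{eq:mask}.

To bound the right side of \eqref{eq:mask}, condition on $\omega$, on all free sets, on the set flipped in each row, and on the order of the rows. This fixes $f$ and determines which pieces are masked. What remains for each $p\notin I$ is $z_p$ and the $p$th bits of the centers, and these data are independent for different $p$. If $p$ is good, then $v_p^\circ$ is a function of $V\le7t^{1.85}$ bits, each of which equals $z_p$ independently with probability $(1+\beta)/2$. The laws of these bits under $z_p=0$ and $z_p=1$ have Hellinger affinity $(1-\beta^2)^{V/2}$. So their total variation distance is at most $\beta\sqrt V\le1/3$, and $f(p,v_p^\circ)=z_p$ with probability at most $2/3$.

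Given $\omega$, the events that the various $p$ are good are independent. Lemma~\ref{lem:good} now gives
\[
\gamma(I)\le(5/6)^{m-t}+2^{-m}+
\begin{cases}0&\text{if }|I|=t-2,\\ \exp(-t^{1.04})&\text{if }|I|=t.\end{cases}
\]
This is at most $\theta^{t+1}/4$ in the first case and at most $\theta^2/4$ in the second. By monotonicity, $\gamma(I)\le\theta^{t+1-|I|}/4$ for all $|I|\le t$. Finally, condition on $\vcd(\calD)\le t$. By Lemma~\ref{lem:local} this at most doubles $\gamma(I)$ and $\delta$.
\end{proof}

The second step uses the following operation on a system. Let $\F$ be a prime field. Assign to each point $x$ a finite vector space $V_x$ over $\F$. Assign to each edge $xy$ a finite vector space $K_{xy}$, an element $c_{xy}\in K_{xy}$, and linear maps $\lambda_{xy}\colon V_x\to K_{xy}$ and $\lambda_{yx}\colon V_y\to K_{xy}$. For a set $A$ of neighbors of $x$, let $\Lambda_x(A)$ be the space of linear functionals on $V_x$ that factor through $(\lambda_{xy})_{y\in A}$. We require two properties.
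\begin{enumerate}
\item[(L1)] For every block $S$ and $x\in S$, the map $(\lambda_{xy})_{y\in S\setminus\{x\}}$ is onto.
\item[(L2)] Let $A\cup\{x\}$ lie in a block, with $x\notin A$, and let $\xi$ be a functional on $V_x$ outside $\Lambda_x(A)$. Then some set of at most $m$ points outside $A\cup\{x\}$ meets every block $S\supseteq A\cup\{x\}$ with $\xi\in\Lambda_x(S\setminus\{x\})$.
\end{enumerate}

The \emph{lift} has points $(x,\chi)$, where $\chi\in V_x$ is called the tag. Concepts ignore tags. The points $(x,\chi)$ and $(y,\chi')$ are adjacent if $xy$ is an edge and
\[
\lambda_{xy}(\chi)+\lambda_{yx}(\chi')=c_{xy}.
\]
To draw the lifted sample, first draw the original one. For each pair $xy$ in it, independently choose a uniform solution of $k_{xy}+k_{yx}=c_{xy}$. Then choose each tag $\chi_x$ independently and uniformly subject to $\lambda_{xy}(\chi_x)=k_{xy}$ for all other $y$ in the sample. This is possible by (L1), and the result is a clique.

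\begin{lemma}
\label{lem:lift}
Lifting does not increase $\delta$, and it increases $\gamma(I)$ by at most $m^2\sqrt\delta$ for $|I|\le t$.
\end{lemma}

\begin{proof}
Write $\chi_i$ for the tag of $x_i$. Given the original sample, (L1) shows that the tags on any subset of it are uniform subject to the equations inside that subset. So their law depends only on the points of the subset. A guesser can simulate them, which proves the claim about $\delta$.

Fix $I$ and a hypothesis $f$ that depends on $(x_I,z_I,\chi_I)$. Fix $p\notin I$, and put $x=x_p$, $A=\{x_i:i\in I\}$ and $S=\{x_1,\dots,x_m\}$. Given the original sample and $\chi_I$, the tag $\chi_p$ is uniform on the affine space defined by its equations with $A$. Let $g$ be the restriction of $f(x,\cdot)$ to this space, and let $\bar f(x)$ be its mean. Both are determined by $Z=(x_I,z_I,\chi_I,x)$. The Fourier coefficients $\hat g(\xi)$ are indexed by the functionals $\xi$ modulo $\Lambda_x(A)$.

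Let $G$ be the conditional mean of $f(x,\chi_p)$ given the original sample and all other tags. It is the mean of $g$ over a uniformly random fiber of $(\lambda_{xy})_{y\in S\setminus\{x\}}$. By Parseval's identity,
\[
\E\big[(G-\bar f(x))^2\mid Z\big]=\sum_{\xi\ne0}|\hat g(\xi)|^2\,\Pr\big[\xi\in\Lambda_x(S\setminus\{x\})\mid Z\big].
\]
We have $\sum_\xi|\hat g(\xi)|^2\le1$. By (L2), each probability on the right is at most
\[
m\sum_{p'\notin I\cup\{p\}}\max_y\Pr[x_{p'}=y\mid x_I,z_I,x_p],
\]
whose expectation is at most $m^2\delta$. Hence $\E|G-\bar f(x)|\le m\sqrt\delta$.

The probability of success is the mean of a product with one factor for each $p\notin I$, namely $f(x_p,\chi_p)$ if $z_p=1$ and $1-f(x_p,\chi_p)$ if $z_p=0$. Replace $f(x_p,\chi_p)$ by $\bar f(x_p)$ in one factor at a time. The other factors do not involve $\chi_p$, so each replacement changes the mean by at most $m\sqrt\delta$. The final mean is the success probability of a randomized guess in the original system: simulate $\chi_I$, and label each point $x$ by $1$ independently with probability $\bar f(x)$. It is therefore at most $\gamma(I)$.
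\end{proof}

We lift twice. The first lift destroys unwanted cliques, as the conformal covers of \citet{HO2003} do, and it uses the parity contradiction of \citet{T1968}. The second is the polynomial key scheme of \citet{B1984} with random offsets. A \emph{co-matching} of size $k$ consists of points $a_1,\dots,a_k,b_1,\dots,b_k$ such that $a_i$ is adjacent to $b_j$ exactly when $i\ne j$.

\begin{lemma}
\label{lem:final}
There is a system with $|\calH|\le2^{72m}$ such that
\begin{enumerate}
\item[(i)] no clique of size $t+1$ is shattered by $\calH$;
\item[(ii)] there is no co-matching of size $30m^2$;
\item[(iii)] $\gamma(I)\le\theta^{t+1-|I|}$ for every $I\subseteq[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the system of Lemma~\ref{lem:system}.

\emph{First lift.} Take $\F=\F_2$, and let $Y$ range over the shattered cliques of size $t+1$. A tag of $x$ consists of bits $e^Y_{xy}$ for $Y\ni x$ and $y\in Y\setminus\{x\}$, with $\sum_ye^Y_{xy}=0$ for each $Y$. The edge $xy$ carries the equations $e^Y_{xy}+e^Y_{yx}=c^Y_{xy}$ for $Y\supseteq\{x,y\}$, where $c^Y$ equals $1$ on exactly one pair in $Y$.

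No block contains a set $Y$, and this gives (L1). The space $\Lambda_x(A)$ is a direct sum over $Y\ni x$. If $\xi\notin\Lambda_x(A)$, then its component for some $Y$ is outside the corresponding summand, and $Y\setminus(A\cup\{x\})$ is a set as required in (L2).

A shattered clique of size $t+1$ in the lift would project onto some $Y$. Adding the equations indexed by $Y$ would give $0=1$. So (i) holds, and it persists under further lifts.

\emph{Second lift.} Let $X$ now be the domain after the first lift. Take $|\F|>|X|^2$, and identify $X$ with a subset of $\F$. A tag is a polynomial $\chi$ of degree less than $2m$, and $\lambda_{xy}(\chi)=\chi(y)$. Evaluations at any $2m$ distinct points are linearly independent, and this gives (L1). Suppose $\xi\in\Lambda_x(S\setminus\{x\})\setminus\Lambda_x(A)$. Its expansion in evaluations at points of $S\setminus\{x\}$ involves some $y\notin A$. By the same independence, every block $S'$ with $\xi\in\Lambda_x(S'\setminus\{x\})$ contains $y$. This gives (L2).

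Choose the offsets $c_{xy}\in\F$ independently and uniformly, and put $s=4m+1$. The expected number of complete bipartite subgraphs $K_{s,s}$ of the lift whose $2s$ points have distinct projections is at most
\[
|X|^{2s}|\F|^{4ms}|\F|^{-s^2}=(|X|^2/|\F|)^s<1.
\]
Fix offsets for which there is none.

Suppose there were a co-matching of size $30m^2$. Consider two or more points $a_i$ with the same projection. For each of them, adjacency to $b_i$ is an affine equation that fails for the tag of $a_i$ and holds for the other tags. So these tags are affinely independent, and there are at most $2m+1$ of them. The same holds for the points $b_j$. Since $15m^2\ge(2m+1)s$, the $a_i$ in the first half of the indices have at least $s$ distinct projections, and so do the $b_j$ in the second half. Adjacent points have distinct projections, so we get a forbidden $K_{s,s}$. This proves (ii).

By Lemma~\ref{lem:lift}, the two lifts increase $\gamma(I)$ by at most $2m^22^{-5m}\le\theta^{t+1}/2$ for $|I|\le t$. This gives (iii), which is trivial for $|I|>t$.
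\end{proof}

Next we carry out the third step. Fix the system of Lemma~\ref{lem:final}, and let $N[y]$ consist of $y$ and its neighbors. A \emph{register} is a triple $e=(i,j,k)$ with distinct $i,j\in[m]$ and $k\in[m^4]$. Put
\[
r=m^5(m-1),\qquad d_0=r+t,
\]
so that there are $r$ registers. The register $e=(i,j,k)$ has one \emph{cell} $(e,y)$ for each $y\in X_j$. A point $x$ \emph{reads} this cell if $x\in X_i\cup X_j$ and $x\notin N[y]$. In particular, a point $y\in X_j$ reads every cell of $e$ except $(e,y)$.

For $q\ge3$, a \emph{memory} assigns a value in $\{0,\dots,q-1\}$ to each cell. The class $\calC_q$ has one concept $(h,u)$ for each $h\in\calH$ and each memory $u$. Its domain has two kinds of points.
\begin{itemize}
\item A \emph{register point} is a pair $(e,v)$, where $v$ assigns values to the cells of $e$. Its label is $1$ if $u$ extends $v$, and $0$ otherwise.
\item A \emph{guarded point} is a pair $(x,v)$, where $x\in X$ and $v$ assigns values to the cells that $x$ reads. It is \emph{active} if $u$ extends $v$. Its label is $h(x)$ if it is active, and $0$ otherwise.
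\end{itemize}

\begin{lemma}
\label{lem:vc}
For every $q$, we have $\vcd(\calC_q)\le d_0$.
\end{lemma}

\begin{proof}
Let $Z$ be shattered, and let $(h_0,u_0)$ label all of $Z$ by $1$. All assignments occurring in $Z$ are restrictions of $u_0$. So $Z$ has at most one point of each register, and its guarded points can be identified with a set $Y\subseteq X$. Call a register \emph{used} if $Z$ contains one of its points.

\emph{Case 1: $Y$ is a clique.} Then $Y$ has at most one point in each part. For each unused register $e=(i,j,k)$, mark the point of $Y\cap X_j$ if there is one, and otherwise the point of $Y\cap X_i$ if there is one. The marked point reads every cell of $e$ that any point of $Y$ reads. Indeed, $y\in Y\cap X_j$ omits only the cell $(e,y)$, and its neighbors omit that cell too.

Suppose a concept $(h,u)$ labels all register points of $Z$ and all marked points by $1$. Then all points of $Y$ are active, so they are labeled by $h$. Since $Z$ is shattered, $\calH$ shatters the unmarked points. By Lemma~\ref{lem:final}(i) there are at most $t$ of them. Each register accounts for at most one other point of $Z$, so $|Z|\le r+t$.

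\emph{Case 2: $Y$ contains distinct nonadjacent points $x,y$.} Choose $i\ne j$ with $y\in X_j$ and $x\in X_i\cup X_j$. Together $x$ and $y$ read all cells of each register $(i,j,k)$. If such a register were used, no concept could label $x$ and $y$ by $1$ and its point in $Z$ by $0$. So at least $m^4$ registers are unused, and it suffices to show that $Y$ has fewer than $m^3$ points in each part.

Within a part, the set of active points of $Y$ is cut out by an intersection of sets $N[y']$, one for each relevant cell $(e,y')$ on which $u$ differs from $u_0$. Suppose such intersections shattered a subset $A$ of the part with $|A|=30m^2$. For each $a\in A$ there would be $b_a$ with $N[b_a]\cap A=A\setminus\{a\}$. The points $b_a$ lie outside the part, so they would form a co-matching with $A$, contrary to Lemma~\ref{lem:final}(ii). By the Sauer--Shelah lemma, $\calC_q$ therefore has at most
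\[
2^{72m}(m^3+1)^{30m^2}<2^{m^3}
\]
restrictions to any $m^3$ points of $Y$ in one part. Hence $|Y|<m^4$ and $|Z|\le r$.
\end{proof}

The bound does not depend on $q$. By taking $q$ large, we can stop a scheme from storing information in the values of the cells. Ramsey's theorem has been used in a similar way against learning rules, for example by \citet{ALMM2019}.

\begin{lemma}
\label{lem:canonical}
Suppose that $\calC_q^n$ has a $(k,b)$-scheme for every $q$. Then $\calC_3^n$ has a $(k,b)$-scheme $\rho$ with the following property, for every cell $c$ in every copy and each $a\in\{0,2\}$. If no point of $T$ assigns the value $1$ or $a$ to $c$, then $\rho(T,\sigma)$ gives the same label to any two points that differ only in that one assigns $1$ to $c$ and the other assigns $a$.
\end{lemma}

\begin{proof}
Let $\rho'$ be a scheme for $\calC_q^n$. A tuple $A=(A_c)$ of $3$-element sets of values, one for each cell of each copy, gives an embedding $\iota_A$ of the domain of $\calC_3^n$ into that of $\calC_q^n$. It replaces the values $0,1,2$ of $c$ by the elements of $A_c$ in increasing order. It takes samples to samples, so $\rho_A(T,\sigma)=\rho'(\iota_AT,\sigma)\circ\iota_A$ is a $(k,b)$-scheme for $\calC_3^n$.

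The number of possible maps $\rho_A$, on strings of at most $b$ bits, does not depend on $q$. For large $q$, Theorem~\ref{thm:ramsey} gives $4$-element sets $B_c$ such that $\rho_A$ is the same map $\rho$ whenever $A_c\subseteq B_c$ for all $c$.

Let $a=2$ and $B_c=\{s_0<s_1<s_2<s_3\}$. Take $A_c=\{s_0,s_1,s_2\}$ and $A'_c=\{s_0,s_2,s_3\}$, with $A$ and $A'$ equal on the other cells. Then $\iota_AT=\iota_{A'}T$. The image under $\iota_A$ of the point with value $2$ is the image under $\iota_{A'}$ of the point with value $1$. So $\rho(T,\sigma)$ labels the two points alike. The case $a=0$ is symmetric.
\end{proof}

We now reach the main conclusion, in a more precise form.

\begin{theorem}
\label{thm:precise}
For every $n\ge1$ there is $q$ such that the finite class $\calC_q^n$, whose VC dimension is at most $nd_0$, has no $(nd_0+n/2,\,n)$-scheme.
\end{theorem}

\begin{proof}
The bound on the VC dimension follows from Lemma~\ref{lem:vc}. Suppose that there is such a scheme for every $q$, and take $\rho$ from Lemma~\ref{lem:canonical}.

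We define a random sample of $\calC_3^n$. Independently in each of the $n$ copies, draw $(x_i,z_i)_{i\in[m]}$ from the system and include the following $m+3r$ examples.
\begin{itemize}
\item For each $i\in[m]$, the guarded point over $x_i$ with all values equal to $1$, labeled $z_i$.
\item For each register $e=(i,j,k)$, its point with all values equal to $1$, labeled $1$. We also include the two points obtained from it by changing the cell $(e,x_j)$ to $0$ and to $2$, both labeled $0$.
\end{itemize}
This is a sample, as the memory with all values equal to $1$ shows. We regard the examples as occupying $m+3r$ fixed positions in each copy.

Let $T$ be a subset of this sample such that $\rho(T,\sigma)$ agrees with the whole sample. Consider a register $e=(i,j,k)$ in some copy. Since $\{x_1,\dots,x_m\}$ is a clique, none of its points reads $(e,x_j)$. So only the three examples of $e$ assign a value to this cell. By Lemma~\ref{lem:canonical}, $T$ contains the positive example of $e$ or both negative ones. Call a set of positions \emph{admissible} if it has this property for every register of every copy and has size at most $nd_0+n/2$.

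An admissible set has $r+j_g$ positions in copy $g$, where $j_g\ge0$ and $\sum_gj_g\le(t+\frac12)n$. There are at most $2^{(t+2)n}$ such sequences $(j_g)$. In copy $g$, the set differs from the set of the $r$ positive register examples in at most $3j_g$ positions, which leaves at most $(4r)^{3j_g}\le t^{60j_g}$ choices. So there are at most $2^{(t+2)n}t^{60(t+1)n}$ admissible sets.

Fix an admissible set and a string $\sigma$, and let $T$ consist of the examples in those positions. Define $I_g\subseteq[m]$ to contain the index of each chosen guarded point of copy $g$, and the index $j$ of each register $(i,j,k)$ of that copy with a chosen negative example. Such a register has at least two chosen examples, so $|I_g|\le j_g$.

Condition on $(x_{I_g},z_{I_g})$ in every copy $g$. This determines $T$, and hence $\rho(T,\sigma)$, while the copies remain independent. In each copy, the conditional probability that the guarded points are labeled correctly is at most that of the best guess from the data of that copy alone. Taking expectations and using Lemma~\ref{lem:final}(iii), we find that $\rho(T,\sigma)$ agrees with the sample with probability at most
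\[
\prod_{g=1}^n\gamma(I_g)\le\theta^{\sum_g(t+1-j_g)}\le\theta^{n/2}.
\]

There are fewer than $2^{n+1}$ strings $\sigma$. So the probability that the sample can be compressed at all is at most
\[
2^{n+1}\,2^{(t+2)n}\,t^{60(t+1)n}\exp(-nt^{1.02}/2)<1,
\]
where the inequality holds for all $n\ge1$ once $t$ is large. This contradicts the definition of a scheme.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=1/(3d_0)$ and $n=\lfloor d/d_0\rfloor$. For large $d$ we have $\varepsilon d\le n$ and
\[
(1+\varepsilon)d\le(n+1)\big(d_0+\tfrac13\big)\le nd_0+n/2.
\]
Take the class of Theorem~\ref{thm:precise}, and add new points, labeled in all possible ways, until the VC dimension is exactly $d$. A scheme for the enlarged class would restrict to a scheme for the original one.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

Let $s(d)$ be the least number such that every finite class of VC dimension $d$ has a $(k,b)$-scheme with $k+b\le s(d)$. Theorem~\ref{thm:main} and the scheme of \citet{CGJ2026} give
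\[
(1+\varepsilon)d<s(d)=O(d^2\log^2d)
\]
for large $d$. We have not decided whether $s(d)=O(d)$, and we do not address the corresponding question for the recursive teaching dimension. Two features of the construction keep it from giving a superlinear bound.

The first is the price of the registers. The ratio we obtain is roughly $(r+t+1)/(r+t)$, and $r$ has to pay for every set that the unguarded class shatters. In particular, the registers outnumber the bits needed to name a concept of $\calH$. A better local counterexample and a thriftier system of registers would improve $\varepsilon$. As long as $r\ge\log_2|\calH|$, however, our samples can be compressed to total size about $2r$ per copy, by keeping the positive register examples and naming the concept.

The second is side information. The same observation shows that our samples can be compressed to fewer than $d$ examples with about $d$ extra bits. So the proof says nothing about schemes that have much more side information, such as the order of the chosen examples. To reach those, one would have to hide the target among far more than $2^d$ alternatives without raising the VC dimension.

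Finally, our value of $d_0$ is astronomically large, while the sharp conjecture is true for $d=1$. For unlabeled schemes the first failure occurs at $d=2$ \citep{PT2020}. It would be interesting to know whether some class of VC dimension two already needs three labeled examples.

\end{document}
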